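# On the memory needed by first-order algorithms for smooth nonconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite-difference cubic regularization finds an $\epsilon$-critical point of a smooth function of $n$ variables in $O(n\epsilon^{-3/2})$ gradient evaluations. Storing and reusing Hessian approximations lowers the factor $n$ to $n^{1/3}$. We show how much memory such a gain requires. Any randomized algorithm that keeps $M$ bits between calls to an exact oracle for values, gradients and Hessian-vector products needs

$$\Omega\Big(\epsilon^{-3/2}\min\big[\epsilon^{-1/4},\ n,\ n^{1/3}+n^{5/3}M^{-2/3}\big]\Big)$$

calls in the worst case. Here the gradient and Hessian are 1-Lipschitz, the initial gap is at most one, $n$ is large and $n\le\epsilon^{-3/2}\le e^{c\sqrt n}$. For $\epsilon\le n^{-4}$ in this range, the factor $n$ is therefore unavoidable, up to logarithms, with nearly linear memory, and the factor $n^{1/3}$ requires quadratic memory.

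**Keywords:** oracle complexity, lower bounds, limited memory, first-order methods, nonconvex optimization, random matrices.

## 1 Introduction

This paper concerns the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is bounded below, possibly nonconvex, and has Lipschitz continuous gradient and Hessian. The aim is to find a point where $\|\nabla f(x)\|\le\epsilon$ without evaluating Hessian matrices. Cartis, Gould and Toint (2010) showed that cubic regularization with finite differences does so in $O(n\epsilon^{-3/2})$ gradient evaluations. They identified the dependence on $n$ as the main price of missing derivatives. They closed by asking, for interpolation methods, whether reusing past evaluations must always lower that price.

Reuse is now known to help. Doikov and Grapiglia (2023) reduced the factor $n$ to $n^{1/2}$, and Adil, Bullins, Sidford and Zhang (2025) to $n^{1/3}$ up to logarithms. Wu et al. (2026) proved that $n^{1/3}$ is the right order when no bound on the Hessian is prescribed. These faster methods store a dense matrix. Among methods storing a few vectors, Newton-CG retains the factor $n$ (Royer, O'Neill and Wright, 2020), and restarted acceleration needs $O(\epsilon^{-7/4})$ gradients (Li and Lin, 2023). The latter rate is optimal in sufficiently high dimension (Zhou, 2026, Zhang et al., 2026), but those lower bounds do not distinguish small from large memory.

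Memory lower bounds have been developed for nonsmooth convex problems, following a question of Woodworth and Srebro (2019); see Marsden, Sharan, Sidford and Valiant (2022) and Menart, Nikolov and Shamir (2026). We know of no published counterpart for (1.1).

Our purpose is to prove the bound displayed in the abstract, under the assumptions given there, for every memory size and with no restriction on how iterates are formed. Theorem 6.3 gives it with all problem constants. It has no logarithmic loss, and it passes from the factor $n$ at $M=n$ to the factor $n^{1/3}$ at $M=n^2$.

Several ingredients have precedents. Forcing queries towards the kernel of a fixed matrix is the strategy of Marsden et al. (2022), and cutting a computation into short windows goes back to Borodin and Cook (1982). Gaussian conditioning was used for matrix-vector lower bounds by Braverman, Hazan, Simchowitz and Woodworth (2020). Wu et al. (2026) use Wishart systems with successively disclosed right-hand sides, polynomial approximations of their solutions, and a hierarchy of hidden random centres; all three devices appear below. The two main new estimates are Theorems 3.3 and 4.5.

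Section 2 describes the algorithms covered. Section 3 constructs a matrix whose kernel is very hard to approach, and Section 4 constructs linear systems whose solution requires approaching it many times. Section 5 assembles them into an objective function. Section 6 proves the lower bound, which is discussed in Section 7.

## 2 Limited-memory algorithms

We make the following assumptions on the objective function.

**A.1:** $f$ is twice continuously differentiable on $\mathbb R^n$. Its gradient and Hessian are Lipschitz continuous, in the Euclidean and operator norms, with constants $L_g$ and $L_H$.

**A.2:** $f(0)-\inf f\le\Delta$.

The relevant dimensionless quantities are

$$T_\epsilon=\Delta L_H^{1/2}\epsilon^{-3/2}\qquad\text{and}\qquad\kappa=L_g(L_H\epsilon)^{-1/2}.$$

**A.3:** For a sufficiently large absolute constant $C_0$, we have $n\ge C_0$, $\kappa\ge C_0$ and $n\le T_\epsilon\le\exp(\sqrt n/C_0)$.

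We consider all algorithms of the following form.

> **Algorithm 2.1: a method with $M$ bits and $N$ calls**
>
> **Step 0:** Draw a random seed independent of $f$. Set the state to $0\in\{0,1\}^M$ and set $t=1$.
>
> **Step 1:** Compute $x_t,p_t\in\mathbb R^n$ from the state, the seed and $t$. If $t=N+1$, return $x_t$.
>
> **Step 2:** Obtain $f(x_t)$, $\nabla f(x_t)$ and $\nabla^2f(x_t)p_t$ exactly.
>
> **Step 3:** Compute a new state in $\{0,1\}^M$ from this reply, the old state, the seed and $t$. Increase $t$ by one and go to Step 1.

The maps in Steps 1 and 3 are arbitrary measurable maps and may depend on the problem constants. Neither their workspace nor the seed is charged. We count the output as call $N+1$, and assume $M\ge1$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We identify $\mathbb C^m$ with $\mathbb R^{2m}$ and write $\Pi_{\mathcal X}$ for the orthogonal projector onto a subspace $\mathcal X$. We set

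$$b=\lfloor n/20\rfloor,\qquad m=5b,$$

and call a matrix *Gaussian* if its entries are independent centred complex normal variables of variance $1/b$.

**Lemma 2.1** *Let $G$ be Gaussian. Suppose that a procedure whose other data are independent of $G$ adaptively forms products $Gx$ and $G^*w$. Let $\mathcal X$ and $\mathcal Y$ be the spans of the vectors $x$ and $w$ used. Given these products, $G$ is distributed as a known matrix plus $\Pi_{\mathcal Y^\perp}G'\Pi_{\mathcal X^\perp}$, with $G'$ Gaussian.*

**Proof.** Each product reveals the projection of $G$ onto a subspace of matrices determined by the past. Orthogonal components of an isotropic Gaussian are independent, so the claim follows by induction. □

The exponent $2/3$ in our bound arises as follows. In a window of about $n$ calls, an algorithm with $M$ bits can approach only about $M/n$ directions of a hidden subspace. Over $j$ steps of descent, the Hessian can acquire a fresh component of relative size $j$. Each of these steps then requires about $\sqrt j$ new directions in the hidden subspace. A window therefore covers only $j\approx(M/n)^{2/3}$ steps.

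## 3 A kernel that is hard to approach

Fix $s\in(0,1]$. Let $\Phi\in\mathbb C^{4b\times5b}$ have density

$$Z(s)^{-1}\det(\Phi\Phi^*)^{-5b}\exp\big(-bs\operatorname{tr}(\Phi\Phi^*)^{-1}\big) \tag{3.1}$$

with respect to the Gaussian law, where $Z(s)$ normalizes. Its kernel $V$ has dimension $b$. By the complex Wishart density, $W=\Phi\Phi^*$ has Lebesgue density proportional to

$$\det(W)^{-4b}\exp\big(-b\operatorname{tr}(W+sW^{-1})\big) \tag{3.2}$$

on the positive definite cone. This is a matrix generalized inverse Gaussian law (see Butler, 1998, for the real case). It is invariant under $W\mapsto sW^{-1}$.

**Lemma 3.1** *There is an absolute constant $C_1$ such that the spectrum of $W$ lies in $[s/C_1,C_1]$ with probability at least $1-e^{-b}$.*

**Proof.** The unordered eigenvalues have density proportional to

$$\prod_{i<l}|\lambda_i-\lambda_l|^2\prod_i\lambda_i^{-4b}e^{-b(\lambda_i+s/\lambda_i)}.$$

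Condition on all but $\lambda_1$. For $a\ge0$ we have $\int_1^2\log|\lambda-a|\,d\lambda\ge\log(1+a)-C$. By Jensen's inequality on $[1,2]$, the conditional normalizing constant is therefore at least $e^{-Cb}\prod_{l>1}(1+\lambda_l)^2$.

For $x\ge1$ we have $|x-\lambda_l|\le x(1+\lambda_l)$, so the conditional density at $x$ is at most $(Cx^4e^{-x})^b$. Integration and a union bound give the upper limit. The invariance gives the lower one. □

**Lemma 3.2** *If $0<s'<s$, then $(s')^{4b^2}Z(s')\le e^{16b^2\sqrt s}\,s^{4b^2}Z(s)$.*

**Proof.** Put $t=\sqrt s$ and $D=t(tI+W)^{-1}$. The vector field $W\mapsto WD$ has derivative $H\mapsto DHD$, and hence divergence $(\operatorname{tr}D)^2$. The density (3.2) vanishes rapidly at the boundary and at infinity, so integration by parts gives

$$\mathbb E\big[(\operatorname{tr}D)^2-4b\operatorname{tr}D-b\operatorname{tr}(WD)+bs\operatorname{tr}(W^{-1}D)\big]=0.$$

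Now $4bx-x^2\le4b^2$, $WD\preceq tI$ and $W^{-1}D\succeq W^{-1}-I/t$. Thus

$$-s\,\frac{d}{ds}\log Z(s)=bs\,\mathbb E\operatorname{tr}W^{-1}\le4b^2+8b^2\sqrt s .$$

Divide by $s$ and integrate. □

For a subspace $\mathcal X\subseteq\mathbb C^m$, let $C_{\mathcal X}$ be the operator on $V$ defined by $v^*C_{\mathcal X}v=\operatorname{dist}(v,\mathcal X)^2$. Put $\Gamma=e^7$. For $1\le K\le b$, call $\mathcal X$ *$K$-aligned* if the product of the $K$ smallest eigenvalues of $C_{\mathcal X}$ is at most $\Gamma^{-K}$.

**Theorem 3.3** *Suppose that a randomized procedure, with no other access to $\Phi$, multiplies $\Phi^*\Phi$ by at most $b$ adaptively chosen vectors. Their span $\mathcal X$ is $K$-aligned with probability at most $\exp(16b^2\sqrt s-bK)$.*

**Proof.** Fix the seed. Orthonormalize the queries and add further ones until they span a space $\mathcal X^+$ of dimension $2b$. Reveal both $\Phi x$ and $\Phi^*\Phi x$ for each query, and call this information the transcript.

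Split $\Phi$ into $2b$ rows $\Phi_1$ along $\Phi\mathcal X^+$ and $2b$ rows $\Phi_2$ along its orthogonal complement. The transcript determines $\Phi_1$, and $\Phi_2$ vanishes on $\mathcal X^+$. If $\Phi$ were Gaussian, Lemma 2.1 would make $\Phi_2$ conditionally Gaussian on $(\mathcal X^+)^\perp$.

Almost surely, $\mathcal W=\ker\Phi_1$ has dimension $3b$ and is complementary to $\mathcal X^+$. Hence $\Psi=\Phi_2|_{\mathcal W}$ parametrizes $\Phi_2$ linearly, with a Jacobian that depends only on the transcript, and $V=\ker\Psi$. Block elimination gives

$$\det(\Phi\Phi^*)=\det(\Phi_1\Phi_1^*)\det(\Psi\Psi^*),$$

$$\operatorname{tr}(\Phi\Phi^*)^{-1}=\operatorname{tr}(\Psi\Psi^*)^{-1}+\operatorname{tr}(\Phi_1\Phi_1^*)^{-1}+\operatorname{tr}\big(L^*(\Psi\Psi^*)^{-1}L\big),$$

where $L=\Phi_2\Phi_1^*(\Phi_1\Phi_1^*)^{-1}$. The last term is unchanged when $\Psi$ is scaled.

Substitute $\Psi=\sqrt s\,\hat\Psi$. The Jacobian contributes $s^{6b^2}$ and the determinant in (3.1) contributes $s^{-10b^2}$. The joint law of the transcript and $\hat\Psi$ is therefore

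$$\frac{e^{-s\Xi}\,d\pi}{s^{4b^2}Z(s)},\qquad d\pi=d\nu\;\det(\hat\Psi\hat\Psi^*)^{-5b}e^{-b\operatorname{tr}(\hat\Psi\hat\Psi^*)^{-1}}\,d\hat\Psi .$$

Here $\nu$ is a measure on transcripts. The finite quantity $\Xi\ge0$ collects the last two traces above and the Gaussian exponent of $\Phi_2$. Neither $\nu$ nor $\Xi$ depends on $s$.

Apply this formula with $s'\downarrow0$ to the same procedure. By monotone convergence, $\pi$ has total mass $\lim(s')^{4b^2}Z(s')$. By Lemma 3.2 this mass is finite, and the true law is at most $e^{16b^2\sqrt s}$ times the normalized measure $\pi$. Under the latter, given the transcript, $V$ is a *uniformly distributed* subspace of $\mathcal W$.

It remains to bound the probability of alignment in that case. Enlarge $\Pi_{\mathcal W}\mathcal X$ to a $b$-dimensional space $\mathcal X'\subseteq\mathcal W$. Then $C_{\mathcal X}\succeq C_{\mathcal X'}$. The eigenvalues of $C_{\mathcal X'}$ have the Jacobi density, proportional to $\prod_{i<l}|\lambda_i-\lambda_l|^2\prod_i\lambda_i^b$ on $[0,1]^b$.

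Since $\int_0^1\log|\lambda-a|\,d\lambda\ge-2$, Jensen's inequality bounds the conditional density of one eigenvalue given the others by $e^{5b}\lambda^b$. Any $K$ specified eigenvalues thus have joint density at most $e^{5bK}\prod\lambda_i^b$. The probability of alignment is at most $b^Ke^{5bK}\Gamma^{-bK}\le e^{-bK}$. □

## 4 Linear systems that require many kernel directions

In this section $V$ is fixed. Let $j$ be an integer such that

$$j\ge C_2\qquad\text{and}\qquad j^{3/2}\le b/C_2, \tag{4.1}$$

where $C_2$ is a sufficiently large absolute constant. Define

$$\theta=j^{-1/2},\qquad n_q=\lfloor\theta b\rfloor,\qquad\delta=\frac1{50\sqrt\Gamma},\qquad\xi=\frac1{80}.$$

The data of an *epoch* are Gaussian matrices $G\in\mathbb C^{b\times m}$ and $E\in\mathbb C^{m\times n_q}$, and a uniformly random orthonormal family $h_1,\dots,h_j\in\mathbb C^{n_q}$. They are independent of each other and of $V$. Put $G_0=G|_V$ and

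$$R=(I+jG_0^*G_0)^{-1},\qquad R_L=(I+jG_0G_0^*)^{-1},\qquad u_i=\theta^{-1/2}REh_i,$$

where $R$ is extended by zero on $V^\perp$. The vectors $u_i\in V$ are the *targets*.

**Lemma 4.1** *With probability at least $1-Ce^{-cb^{2/3}}$, the epoch is **regular**, meaning that*

$$\|G\|,\|E\|\le C,\qquad\operatorname{tr}R\ge\tfrac12\theta b,\qquad\|R^{1/2}E\|^2\le C\theta, \tag{4.2}$$

*and the singular values of $[u_1,\dots,u_j]$ lie in $[\frac14,2]$.*

**Proof.** Let $\mu=\operatorname{tr}R/(\theta b)$. Gaussian integration by parts gives

$$b-\mathbb E\operatorname{tr}R=j\,\mathbb E\operatorname{tr}(G_0RG_0^*)=(j/b)\,\mathbb E(\operatorname{tr}R)^2,$$

that is, $\mathbb E\mu^2=1-\theta\,\mathbb E\mu$. The map $G_0\mapsto\operatorname{tr}R$ is $(\sqrt b/\theta)$-Lipschitz in the Frobenius norm. Gaussian concentration and (4.1) therefore give $|\mu-1|\le1/20$, except with probability $2e^{-c\theta^4b^2}$.

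The same holds with $\theta/2$ in place of $\theta$. Since $4/(1+4x)-1/(1+x)\le3/(1+x)^2$ for $x\ge0$, we obtain

$$\tfrac14\theta b\le\operatorname{tr}R^2\le\operatorname{tr}R\le2\theta b .$$

We now use a standard consequence of the Hanson–Wright inequality and a net argument (see Vershynin, 2018). If $\Sigma$ is fixed and $E'$ is Gaussian with $l$ columns, then all singular values of $\sqrt b\,\Sigma E'$ lie within $C\|\Sigma\|(\sqrt l+t)$ of $\|\Sigma\|_F$, with probability at least $1-2e^{-t^2}$. Apply this with $t=c\sqrt{\theta b}$ to $G^*$, $E$, $R^{1/2}E$ and $\theta^{-1/2}RE[h_1,\dots,h_j]$. The conclusions follow because $j\le\theta b/C_2$ and $\theta\ge b^{-1/3}$. □

Targets from different epochs are robustly independent.

**Lemma 4.2** *Consider independent epochs with $T\le e^{\sqrt n}$ targets in all, and let $1\le K\le b/4$. With probability tending to one as $n\to\infty$, all epochs are regular and every $K$ distinct targets have Gram determinant at least $100^{-K}$.*

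**Proof.** Regularity follows from Lemma 4.1. Condition on the Gram matrix of each epoch's targets, and suppose that its eigenvalues are at least $1/16$. The families of targets remain independent and invariant under the unitary group of $V$.

Select $K$ targets and orthonormalize them within each epoch. Their Gram determinant is at least $16^{-K}\prod\beta_i$, where $\beta_i$ is the squared distance of the $i$-th resulting vector from the span of all earlier ones. Given those earlier vectors, $\beta_i$ is either one or a beta variable whose first parameter is at least $3b/4$ and whose parameters sum to at most $b$. Hence its conditional moment of order $-l$ is at most $2^l$, for $l=\lfloor b/4\rfloor$.

It follows that $\prod\beta_i\le(2e)^{-K}$ with probability at most $e^{-lK}$. There are at most $T^K$ selections, and $32e<100$. □

We next replace the targets by nearby computable points. Apply $C\sqrt j$ steps of Chebyshev iteration to

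$$(I+jG_0^*G_0)u_i=\theta^{-1/2}\Pi_VEh_i . \tag{4.3}$$

This gives a vector $\tilde u_i$ with $\|\tilde u_i-u_i\|\le\xi\delta/2$ whenever the epoch is regular. Let $\mathcal F_i\subseteq V$ be the span of the vectors multiplied by $G^*G$ in this computation. Finally, let $z_i$ be $\tilde u_i$ plus an independent vector uniform in the ball of radius $\delta$ in $\mathbb C^m$.

The following is an estimate of Wegner type (compare Aizenman et al., 2017). It says that a direction on which $G$ is still uncertain carries little of the weight $R$.

**Lemma 4.3** *Condition on information that determines a unit vector $v\in V$, an orthogonal projector $P$, a number $\lambda>0$ and the matrix $G'=G_0(I-vv^*)$. Suppose that $G_0v$ is then complex normal, with arbitrary mean and covariance $\lambda P/b$. Then*

$$\mathbb E\big[v^*Rv\;\mathbf 1\{\operatorname{tr}(PR_L)\ge\theta b/4\}\big]\le8\theta/\lambda .$$

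*The same holds with $(G_0,R)$ and $(G_0^*,R_L)$ exchanged.*

**Proof.** Put $g=G_0v$ and $R'=(I+jG'G'^*)^{-1}\succeq R_L$. The Schur complement formula gives $v^*Rv=(1+jg^*R'g)^{-1}$.

The eigenvalues $\nu_i$ of $PR'P$ lie in $[0,1]$. We may assume that their sum $\nu$ is at least $\theta b/4\ge2$, since otherwise the indicator vanishes. A nonzero mean only decreases the Laplace transform of a Gaussian squared norm, so

$$\mathbb E\,\frac1{g^*R'g}\le\frac b\lambda\int_0^\infty\prod_i(1+t\nu_i)^{-1}dt\le\frac b\lambda\int_0^\infty(1+t)^{-\nu}dt\le\frac8{\lambda\theta}.$$

Divide by $j=\theta^{-2}$. □

We count the kernel directions used by a sequence $x_1,x_2,\dots\in\mathbb C^m$ as follows. This procedure serves only in the analysis.

> **Algorithm 4.1: counting kernel directions**
>
> **Step 0:** Set $\mathcal X=\mathcal Z=\{0\}$ and $\mathcal A=0$. Throughout, $P$ projects onto $V\cap\mathcal Z^\perp$.
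>
> **Step 1:** Given the next vector $x$, choose $x'\in x+\mathcal X$ minimizing $\|\Pi_{V^\perp}x'\|$. Add $x$ to $\mathcal X$.
>
> **Step 2:** If $x'\in V$, add the direction of $Px'$ to $\mathcal Z$, unless it is zero. Otherwise put $a=\Pi_Vx'/\|\Pi_{V^\perp}x'\|$ and replace $\mathcal A$ by $\mathcal A+aa^*$. If $P\mathcal AP$ then has an eigenvalue above $\Gamma$, add a corresponding unit eigenvector to $\mathcal Z$.
>
> **Step 3:** Optionally add further subspaces of $V$ to $\mathcal Z$. Go to Step 1.

Directions added in Step 2 are called *paid*. Each vector causes at most one payment. A rank-one update moves at most one eigenvalue above $\Gamma$, so $P\mathcal AP\preceq\Gamma I$ after every pass.

The normalized components $\Pi_{V^\perp}x'$ are orthonormal. The Cauchy–Schwarz inequality therefore gives, after every pass,

$$\|Px\|^2\le\Gamma\,\|\Pi_{V^\perp}x\|^2\qquad\text{for all }x\in\mathcal X+\mathcal Z. \tag{4.4}$$

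**Lemma 4.4** *If at least $K$ directions are paid, then $\mathcal X$ is $K$-aligned.*

**Proof.** This is immediate if $\mathcal X\cap V\ne\{0\}$. Otherwise $\mathcal X$ is a graph over its projection on $V^\perp$, and $C_{\mathcal X}=(I+\mathcal A)^{-1}$.

Let $v_1,\dots,v_K$ be the first paid directions, and let $\mathcal A_i\preceq\mathcal A$ be the matrix at the time $v_i$ is chosen. The eigenvector property gives $v_l^*\mathcal A_iv_i=0$ for $l>i$. Hence, for every $w\in\operatorname{span}(v_{i+1},\dots,v_K)$,

$$(v_i+w)^*\mathcal A(v_i+w)\ge v_i^*\mathcal A_iv_i>\Gamma .$$

Taking successive Schur complements yields $\det[v_i^*\mathcal Av_l]\ge\Gamma^K$. The product of the $K$ largest eigenvalues of $I+\mathcal A$ is at least this determinant. □

We can now show that each new target is expensive. Fix $i\le j$. Consider a procedure that knows $V$, $E$, $h_1,\dots,h_{i-1}$ and any data independent of $(G,E,h_1,\dots,h_j)$, and acts as follows.

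- It computes $\tilde u_1,\dots,\tilde u_{i-1}$.
- It then chooses at most $c_1b$ vectors $x$ adaptively. Each is passed to Algorithm 4.1, after which $G^*Gx$ is revealed.
- It uses Step 3 only to add $\mathcal F_1,\dots,\mathcal F_{i-1}$, at times of its choice.
- At a time of its choice after all these additions, it is told $h_i$.

**Theorem 4.5** *There are absolute constants $c_1,c_2\in(0,1)$ for which the following event has probability at most $1/40$. The epoch is regular and, after learning $h_i$, the procedure presents an $x$ with $\|x-u_i\|\le3\delta$, having paid for at most $c_2\sqrt j$ directions since learning $h_i$, including any caused by $x$.*

**Proof.** We first bound the weight of everything queried. If $G$ is revealed on $V^\perp$, each product with $G^*G$ amounts to a right product with $G_0$, at $\Pi_Vx$, and a left product, at $Gx$. There are at most $2c_1b+Cj^{3/2}$ of these. Let $\mathcal U$ and $\mathcal Y$ be the right and left spans, and put

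$$\mu=\operatorname{tr}(\Pi_{\mathcal U}R)+\operatorname{tr}(\Pi_{\mathcal Y}R_L).$$

Lemmas 2.1 and 4.3 apply to each new orthonormal direction with $\lambda=1$. Since $\operatorname{tr}R=\operatorname{tr}R_L$, the indicator in Lemma 4.3 equals one on a regular epoch as long as $\mu\le\theta b/4$. For $\eta\le1/4$, the final value of $\mu$ thus satisfies

$$\mathbb P(\text{regular and }\mu>\eta\theta b)\le\frac{8(2c_1b+Cj^{3/2})}{\eta b}. \tag{4.5}$$

Next, let $\mathcal Z_0\subseteq\mathcal U$ be the space $\mathcal Z$ at the time $h_i$ is disclosed. Given $G$, $E$ and the past, $h_i$ is uniform on the unit sphere of a space of dimension at least $n_q/2$. When (4.2) holds, this gives

$$\mathbb E_{h_i}\|\Pi_{\mathcal Z_0}u_i\|^2\le C\operatorname{tr}(\Pi_{\mathcal Z_0}R)/n_q .$$

Consequently,

$$\mathbb P\big(\text{regular},\ \mu\le\eta\theta b,\ \|\Pi_{\mathcal Z_0}u_i\|^2>\tfrac1{64}\big)\le C\eta. \tag{4.6}$$

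Now let $\mathcal N$ be the span of the first $\lfloor c_2\sqrt j\rfloor$ directions paid after the disclosure, or of all of them if there are fewer. Each such direction $v$ is determined before the product that caused it is revealed. Condition on the earlier products $Gx$ and $G^*Gx$ and on the restriction of $G$ to $V\cap v^\perp$, but *not* on its restriction to $V^\perp$.

By Lemma 2.1, $Gv$ has conditional covariance $\lambda\Pi_{\mathcal Y^\perp}/b$. Here $\mathcal Y$ is the current left span, and $\lambda$ is the squared distance from $v$ to the span of $V\cap v^\perp$ and the earlier queries. Those queries lie in the previous space $\mathcal X+\mathcal Z$, and $v$ is orthogonal to the previous $\mathcal Z$. Hence (4.4) gives

$$\lambda\ge\min_{t\in\mathbb C}\big(|1-t|^2+|t|^2/\Gamma\big)=\frac1{1+\Gamma}.$$

Lemma 4.3 then yields

$$\mathbb E\big[\operatorname{tr}(\Pi_{\mathcal N}R)\;\mathbf 1\{\text{regular},\ \mu\le\eta\theta b\}\big]\le8(1+\Gamma)c_2. \tag{4.7}$$

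Suppose finally that the event in the theorem occurs and that $\|\Pi_{\mathcal Z_0}u_i\|^2\le1/64$. By (4.4), the distance from $u_i$ to $\mathcal Z_0\oplus\mathcal N$ is at most $3\delta(1+\sqrt\Gamma)\le1/8$. As $\|u_i\|\ge1/4$, we obtain $\|\Pi_{\mathcal N}u_i\|^2\ge1/32$. But (4.2) gives $u_iu_i^*\preceq CR$, so $\operatorname{tr}(\Pi_{\mathcal N}R)\ge c$.

The result follows from (4.5)–(4.7) and Markov's inequality, on choosing $\eta$ and $c_2$ small, then $c_1$ small and $C_2$ large. □

## 5 The objective function

We now build a function that forces $T$ targets to be visited in order, and hides each epoch until it is reached. Let $j=2^{\ell_*-1}$ and $T=2^{r-1}$, with $1<\ell_*<r$. The variables are

$$\tau\in\mathbb R,\qquad w_1,\dots,w_r\in\mathbb R^{n_w},\qquad v=(y,q)\in\mathbb C^m\times\mathbb C^{n_q},$$

where $n_w=\lfloor\sqrt n/2\rfloor$. If $r\le n_w$, they occupy at most $n$ real coordinates. The function ignores the remaining ones.

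Let $S(t)=140\int_0^tx^3(1-x)^3dx$ on $[0,1]$, extended by constants, and let $U(t)=\int_0^tS$. Then $S$ is $C^3$ and

$$S(1-S)\le CS',\qquad S'\le C\min[S,1-S]^{3/4}. \tag{5.1}$$

A quantity *moves* between two values during an interval if it interpolates between them by $S$, rescaled to that interval.

### 5.1 Blocks and gates

Put

$$\eta_\ell=(3/4)^\ell+(3/4)^{|\ell-\ell_*|},\qquad\rho_\ell=2^\ell\eta_\ell .$$

Then $\sum_{\ell\ge1}\eta_\ell\le10$, $\rho_{\ell+1}\le3\rho_\ell$ and $\rho_\ell\ge(3/2)^\ell$. For $\ell\ge\ell_*$ we also have $\rho_\ell\ge j(3/2)^{\ell-\ell_*}$.

We divide the half-line $\tau\ge0$ into nested *blocks*, made of left-closed, right-open intervals called phases.

- A *leaf*, or block of level 0, has a raising, a transfer and a lowering phase, each of length one.
- A block of level $\ell\ge1$ has a closing phase, then its children of level $\ell-1$, then a raising, a transfer and an opening phase. Each of these phases has length $\rho_\ell$. There is one child if $\ell=1$ and there are two otherwise.
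- The *root* has level $r$ and starts at 0. Its children end at a time $\tau_*$, and its last three phases are replaced by $[\tau_*,\infty)$.

A non-root block of level $\ell$ has length at most $C2^\ell$, so $\tau_*\le CT$.

Each block of level $\ell_*$ receives an independent epoch, whose $j$ targets are assigned in order to its leaves. We write $z_B$ for the point $z_i$ of a leaf $B$, and $h_B$ for the vector $h_i$ belonging to the leaf of a level-1 block $B$. Each non-root block of level $\ell$ also receives an independent *key*, uniform in the ball of radius $\rho_{\ell+1}$ in $\mathbb R^{n_w}$.

Let $B$ have level $\ell\ge1$. Its *centre* $o_B(\tau)$ starts at zero and moves to the key of each child during that child's transfer phase. The number $\lambda_B(\tau)$ moves from 0 to 10 in the closing phase and back in the opening phase. The *gate* of $B$ is

$$g_B=1-S\Big(\frac{\lambda_B\alpha^2}{1+\alpha^2}-1\Big),\qquad\alpha=\frac{\|w_\ell-o_B\|}{\rho_\ell}. \tag{5.2}$$

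When $\lambda_B=10$, it vanishes for $\alpha\ge1/2$.

Put $k_B=2^\ell+2(\tau-\min B)$. The *height* of $B$ is $H_B=(1-\beta)k_B+\beta k_{\text{parent}}$, where $\beta$ moves from 0 to 1 in the raising phase. For the root we take $H_B=k_B-2U(\tau-\tau_*)$ instead.

For a leaf $B$, set $H_B=k_{\text{parent}}$ and

$$g_B=1-\beta_B(\tau)\,S\Big(\frac{\|y-z_B\|-(1+\xi)\delta}{\xi\delta}\Big), \tag{5.3}$$

where $\beta_B$ moves from 0 to 1 in the raising phase and back in the lowering phase.

Define recursively, for $\tau\in B$,

$$\mathcal L_B=(1-g_B)H_B+g_B\sum_{B'\text{ child of }B}\mathcal L_{B'},$$

and extend $\mathcal L_B$ by zero. These functions are $C^3$ and satisfy $0\le\mathcal L_B\le H_B\le C2^\ell$. Finally, let

$$F=-\tau+2U(\tau-\tau_*)+\mathcal L_{\text{root}}+\sum_{\ell=1}^rU(\|w_\ell\|-\rho_\ell).$$

Call a point *final* if $\tau\ge\tau_*$ and $\|w_r-o_{\text{root}}\|<\rho_r/2$.

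**Lemma 5.1** *Suppose that $\|\nabla_{\tau,w}F\|\le\epsilon_1$ at a non-final point, where $\epsilon_1$ is below a suitable absolute constant. Then $\tau$ lies in a leaf $B$, $\|y-z_B\|>(1+\xi)\delta$, and the product of the gates of the ancestors of $B$ is at least $1-C\epsilon_1$.*

**Proof.** We have $\partial_\tau F=-1$ for $\tau<0$, and $\partial_\tau F=1$ at non-final points with $\tau\ge\tau_*$. So $0\le\tau<\tau_*$.

Index the blocks containing $\tau$ by their levels. Let $\pi_\ell$ be the product of their gates above level $\ell$, and let $\pi$ be the product of all their gates. The heights are nondecreasing with the level. Thus, for $\ell\ge1$, the number

$$\mu_\ell=-\partial\mathcal L_{\text{root}}/\partial g_\ell=\pi_\ell(H_\ell-\mathcal L_{\ell-1})$$

satisfies $\mu_\ell\ge0$ and $\mu_\ell g_\ell\ge2^\ell\pi$. Here $\mathcal L_{\ell-1}=0$ if no child contains $\tau$.

The $w_\ell$-gradient of $\mathcal L_{\text{root}}$ is a nonnegative multiple of $w_\ell-o_\ell$, and $\|o_\ell\|\le\rho_\ell$. It therefore has nonnegative inner product with the gradient of $U(\|w_\ell\|-\rho_\ell)$. It follows that $\|w_\ell\|\le\rho_\ell+1$ and $\mu_\ell\|\nabla_wg_\ell\|\le\epsilon_1$.

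Wherever $S'\ne0$ in (5.2), we now have $\lambda_B\ge1$ and $1/3\le\alpha\le3$. The centres move at bounded speed and $|\lambda_B'|\le C/\rho_\ell$. Together with (5.1), this gives

$$|\partial_\tau g_\ell|\le C\|\nabla_wg_\ell\|,\qquad\|\nabla_wg_\ell\|\ge c\,g_\ell(1-g_\ell)/\rho_\ell. \tag{5.4}$$

At most one gate of level $\ell\ge1$ varies with $\tau$ at any time. Hence

$$\partial_\tau F=-1+\sum_\ell H_\ell'(1-g_\ell)\pi_\ell+e_0+O(\epsilon_1), \tag{5.5}$$

where $e_0=-\pi_0H_0\,\partial_\tau g_0$ is present only in a leaf. Since $g_0\ge1-\beta_B$, (5.1) gives $|e_0|\le C\pi^{3/4}$.

Every $H_\ell'$ is at least 2, so the sum in (5.5) is at least $2(1-\pi)$. A small value of $\partial_\tau F$ thus forces $\pi\ge c$. Then (5.4) gives $1-g_\ell\le C\epsilon_1\eta_\ell$ for $\ell\ge1$, which proves the bound on the product.

Moreover, $H_\ell'=2$ except for at most one $\ell$, where $H'_\ell\le C/\eta_\ell$. The terms of (5.5) with $\ell\ge1$ therefore sum to $O(\epsilon_1)$. If $\tau$ were in no leaf, or if $\|y-z_B\|\le(1+\xi)\delta$, we would have $\partial_\tau F=-1+O(\epsilon_1)$, a contradiction. □

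### 5.2 Adding the linear systems

Let $\Lambda$ be a large constant, and put $A=(C_1\Lambda j/s)\,\Phi^*\Phi$. Define

$$Q_0(v)=\|y\|^2+y^*Ay+\Lambda\|q\|^2 .$$

For a block $B$ of level $\ell_*$, with epoch data $G$ and $E$, define

$$Q_B(v)=j\|Gy\|^2-2\theta^{-1/2}\operatorname{Re}\langle Eq,y\rangle,\qquad\Omega_B(v)=\frac{\psi(\|v\|^2/j^2)}{\|v\|^2/j^2}\,Q_B(v),$$

where $\psi(t)=t-U(t-1)$. Thus $\Omega_B=Q_B$ for $\|v\|\le j$.

For a non-root block $B$ of level at least one, let $\gamma_B(\tau)$ move from 0 to 1 in the closing phase and back in the raising phase. The *switch* $\Theta_B$ is $\gamma_B$ times the product of the gates of the strict ancestors of $B$.

Let $\sigma(t)=t-U(t-\Lambda)+U(-t-\Lambda)$, and let $\omega>0$ be a small constant. Our objective function is

$$f=F+\omega\Big[Q_0(v)+\sum_{B\text{ of level }\ell_*}\Theta_B\,\Omega_B(v)-2\Lambda\sum_{B\text{ of level }1}\Theta_B\,\sigma(\operatorname{Re}\langle h_B,q\rangle)\Big]. \tag{5.6}$$

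**Theorem 5.2** *There are absolute constants $\Lambda$, $\omega$ and $\epsilon_0>0$ with the following property. Suppose that (4.1) and the conclusion of Lemma 3.1 hold, and that all epochs are regular. Then*

$$f(0)-\inf f\le CT,\qquad\|\nabla^2f\|\le Cj/s,\qquad\|\nabla^3f\|\le C,$$

*and every point with $\|\nabla f\|\le\epsilon_0$ is final.*

**Proof.** *Positivity.* For $\lambda\in[0,1]$ and a given epoch, put $\|v\|_\lambda^2=Q_0(v)+\lambda j\|Gy\|^2$. We have $A\succeq\Lambda j\,\Pi_{V^\perp}$. Hence $y_0=\Pi_Vy$ satisfies $\|y_0\|^2+j\|Gy_0\|^2\le C\|v\|_1^2$. Splitting $y$ along $V$ and $V^\perp$ and using (4.2), we obtain

$$\theta^{-1/2}|\langle Eq,y\rangle|\le C\|q\|\,\|v\|_1\le C\Lambda^{-1/2}\|v\|_1^2 .$$

For large $\Lambda$ this proves the case $\lambda=1$ of

$$Q_0(v)+\lambda Q_B(v)\ge\tfrac12\|v\|_\lambda^2\qquad(0\le\lambda\le1). \tag{5.7}$$

The other cases are convex combinations of this one and $\lambda=0$. The bracket in (5.6) is therefore bounded below by a constant. Since $f(0)=0$, the gap is at most $CT$.

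*Derivatives.* Let $1\le i\le3$. At level $\ell\ge1$, the $i$-th derivatives of a gate are $O(\rho_\ell^{-i})$. Those of a height are $O(2^\ell\rho_\ell^{-i})$, apart from one bounded extra term at the root. Leaves contribute bounded derivatives.

Let $D_i(\ell)$ be the largest norm of the $i$-th derivative of a level-$\ell$ function $\mathcal L_B$. Children have disjoint intervals and $0\le g_B\le1$. The product rule therefore gives $D_1(\ell)\le C(4/3)^\ell$. It then gives, below the root,

$$D_i(\ell)\le D_i(\ell-1)+C(8/9)^\ell,$$

first for $i=2$ and then for $i=3$. Thus $F$ has bounded second and third derivatives.

A switch of level 1 has bounded derivatives. For $B$ of level $\ell_*$ and $0\le i\le3$, we have $\|\nabla^i\Theta_B\|\le Cj^{-i}$ and $\|\nabla^i\Omega_B\|\le Cj^{3-i}$. At most one term of each sum in (5.6) is active at a time, and $\|A\|\le C_1^2\Lambda j/s$. The stated derivative bounds follow.

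*Critical points.* Suppose that $\|\nabla f\|\le\epsilon_0\le\omega$ at a non-final point. If $\tau$ is in no block of level $\ell_*$, then $\nabla_{\tau,w}f=\nabla_{\tau,w}F$, which contradicts Lemma 5.1. So $\tau$ lies in such a block $B$. Put $\lambda=\Theta_B$.

We have $\operatorname{Re}\langle\nabla\Omega_B,v\rangle=2\psi'Q_B$ with $0\le\psi'\le1$, and $\|\nabla_yF\|\le C$. By (5.7), the radial derivative of $f$ in $v$ is at least $\omega(\|v\|-2\Lambda)-C$. Hence $\|v\|<j$, provided that $C_2$ is chosen large after $\Lambda$ and $\omega$. So $\Omega_B=Q_B$ near our point.

If $\tau$ is in a level-1 block, let $u$, $h$ and $z$ be its data, and let $\nu\in[0,1]$ be its switch times $\sigma'(\operatorname{Re}\langle h,q\rangle)$. Otherwise take any target of the epoch and set $\nu=0$. Put $d=(d_y,d_q)=(y-u,q-h)$.

The vector $\nabla_yF$ is a nonnegative multiple of $y-z$. It vanishes unless $\|y-z\|>(1+\xi)\delta\ge\|z-u\|$. Thus $\operatorname{Re}\langle\nabla_yF,d_y\rangle\ge0$. Pairing $\nabla_vf$ with $d$ and using (4.3) now gives

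$$Q_0(d)+\lambda Q_B(d)\le|e(d)|+(\epsilon_0/\omega)\|d\|,$$

where

$$\begin{aligned}e(d)={}&(1-\lambda)\langle u,d_y\rangle+\lambda\big\langle jG^*Gu-\theta^{-1/2}Eh,\ \Pi_{V^\perp}d_y\big\rangle\\&-\lambda\theta^{-1/2}\langle E^*u,d_q\rangle+\Lambda(1-\nu)\langle h,d_q\rangle .\end{aligned}$$

By (4.2), the quantities $\|u\|$, $\sqrt j\,\|Gu\|$ and $\theta^{-1/2}\|E^*u\|$ are at most $C$. Also, $\sqrt j\,\|\Pi_{V^\perp}d_y\|$ and $\|d_q\|$ are at most $\Lambda^{-1/2}\|d\|_\lambda$. With (5.7), this yields

$$\|d\|_\lambda\le C\big[(1-\lambda)+\Lambda^{-1/2}+\Lambda^{1/2}(1-\nu)+\epsilon_0/\omega\big], \tag{5.8}$$

where $C$ does not depend on $\Lambda$ or $\omega$.

In particular $\|q\|\le C\le\Lambda$, so $\sigma'=1$. We also have $\|v\|\le C\sqrt\Lambda$, so $|\Omega_B|\le C\Lambda j$. The bounds on the switches then give $\|\nabla_{\tau,w}F\|\le C(\Lambda)\omega$.

For small $\omega$, Lemma 5.1 shows that $\tau$ is in a leaf, that $\|y-z\|>(1+\xi)\delta$, and that $\lambda,\nu\ge1-C(\Lambda)\omega$. Choose $\Lambda$ large, then $\omega$ small, then $\epsilon_0$ small. Then (5.8) gives $\|y-u\|\le\xi\delta/2$, and hence $\|y-z\|\le(1+\xi)\delta$. This is a contradiction. □

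## 6 The lower bound

Fix the seed of Algorithm 2.1, apply it to (5.6), and suppose that $N\le nT$ and $T\le T_\epsilon$, with **A.3** in force.

The *vectors of a call* are the $y$-components of $x_t$ and $p_t$. A call *hits* a leaf $B$ if $\tau\in B$ and $\|y-z_B\|\le(1+2\xi)\delta$. The reply to a call that does not hit $B$ can be computed without $z_B$, by setting the factor $S$ in (5.3) to one. Apart from the points $z_B$, a reply involves $\Phi$ and $G$ only through products of $\Phi^*\Phi$ and $G^*G$ with the two vectors of the call.

Order the keys by their transfer phases. The *predecessor* of a block is the last key whose transfer phase precedes that block. If there is none, it counts as disclosed from the start.

We compare the real run with an *ideal run*, in which all keys are initially undisclosed and each call is treated as follows.

1. If $\tau$ lies in the transfer phase of the first undisclosed key, that key is disclosed. If the key belongs to a leaf, this happens only when the call hits the leaf.
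2. If $\tau$ lies beyond the transfer phase of the first undisclosed key, let $B^*$ be the highest block containing $\tau$ whose centre is at rest at an undisclosed key. The reply is computed with $g_{B^*}$ replaced by zero. In all other cases the true reply is given.

**Lemma 6.1** *Ideal replies depend neither on undisclosed keys nor on the data of an epoch or level-1 block whose predecessor is undisclosed. With probability at least $1-(N+1)2^{-n_w}$, the real and ideal runs coincide and the output is final only if all keys have been disclosed.*

**Proof.** From the end of its transfer phase to the end of the next transfer phase, a key is the resting centre of its parent block. So $B^*$ exists in rule 2.

The block $B^*$ is not in its closing phase, where its centre is zero. Nor is it in its opening phase, since its own key would then be an undisclosed resting centre of a higher block. Thus $\lambda_{B^*}=10$.

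Setting $g_{B^*}=0$ removes all descendants of $B^*$ and their switches. Higher resting centres are known. A higher centre can be moving only if $B^*$ is in its own transfer phase. In that case $\mathcal L_{B^*}=k_{\text{parent}}$, so the parent's function $\mathcal L$ equals $k_{\text{parent}}$ whatever its gate. The same cancellation occurs when a call in a leaf's transfer phase does not hit that leaf. No active switch involves a moving centre. Replies are therefore independent of undisclosed keys. At the left end of a phase, the same follows by continuity of the derivatives.

Wherever the data of an epoch or level-1 block enter (5.6), its predecessor is the resting centre of a strict ancestor. If that key is undisclosed, rule 2 removes those data.

Given the past of the ideal run, the undisclosed keys are still uniform. A call thus lies within $\rho_\ell/2$ of the centre of $B^*$, where $\ell$ is its level, with probability at most $2^{-n_w}$. If this never happens, the two runs coincide. A final output with the last key undisclosed would be such a call, with $B^*$ the root. □

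The memory restriction is used only in the next lemma. Let $N_w=\lfloor c_1b/2\rfloor$.

**Lemma 6.2** *Let $1\le K\le b/4$, $\sqrt s=K/(128b)$ and $M\le bK/4$. With probability tending to one as $n\to\infty$, no window of at most $N_w$ consecutive calls of the real run has vectors whose span is $K$-aligned.*

**Proof.** Fix a starting time and a state. Run the algorithm from there for up to $N_w$ calls, stopping early if $K$ distinct leaves have been hit. Let $\mathcal E$ be the event that the vectors used span a $K$-aligned space.

Fix also the set $I$ of times at which leaves are first hit. There are at most $b^K\le e^{bK/8}$ choices. Consider a modified run that draws $z_B$ only at the times in $I$, for the leaf then queried, and treats every leaf not yet drawn as not hit. It agrees with the true run whenever $I$ is the correct set.

Given everything else, each newly drawn $z_B$ is uniform in a ball of radius $\delta$. When $I$ is correct, it also lies within $(1+2\xi)\delta$ of the current $y$. Replace its law by the uniform law on this second ball. On the event in question, the ratio of the old to the new joint density is at most

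$$(1+2\xi)^{2mK}\le e^{bK/4}.$$

After this replacement, the run accesses $\Phi$ only through at most $b$ products with $\Phi^*\Phi$. Indeed, all keys and all $G$, $E$ and $h_i$ are independent of $\Phi$. Theorem 3.3 thus gives

$$\mathbb P(\mathcal E)\le\exp\big(bK(\tfrac18+\tfrac14+\tfrac18-1)\big)=e^{-bK/2}.$$

There are at most $(N+1)2^M$ starting times and states. With probability tending to one, $\mathcal E$ fails for all of them and the conclusion of Lemma 4.2 holds.

It remains to exclude early stopping on this event. Suppose that $K$ leaves were hit, and let $Y$ have their targets as columns. Each column is within $3\delta$ of the span $\mathcal X$ of the vectors used. Hadamard's inequality gives $\det(Y^*C_{\mathcal X}Y)\le(9\delta^2)^K$, while $\det(Y^*Y)\ge100^{-K}$. The $K$ smallest eigenvalues of $C_{\mathcal X}$ then have product at most $(900\delta^2)^K\le\Gamma^{-K}$, so $\mathcal E$ would hold. □

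We are now ready for the main result.

**Theorem 6.3** *There are absolute constants $c$ and $C_0$ with the following property. Suppose that **A.3** holds, and that Algorithm 2.1 returns a point with $\|\nabla f\|\le\epsilon$ with probability at least $1/2$ for every $f$ satisfying **A.1** and **A.2**. Then*

$$N\ \ge\ c\,\frac{\Delta L_H^{1/2}}{\epsilon^{3/2}}\,\min\left[\frac{L_g^{1/2}}{(L_H\epsilon)^{1/4}},\ \ n,\ \ n^{1/3}+\frac{n^{5/3}}{M^{2/3}}\right]. \tag{6.1}$$

**Proof.** *Scaling.* Replace (5.6) by $(\beta\epsilon/\epsilon_0)f(x/\beta)$, where $\beta=C\sqrt{\epsilon/L_H}$. Under the hypotheses of Theorem 5.2, this function satisfies **A.1** and **A.2** provided that

$$T\le c_3T_\epsilon\qquad\text{and}\qquad j/s\le c_3\kappa, \tag{6.2}$$

for a small absolute constant $c_3$. Its $\epsilon$-critical points correspond to final points.

Let $T$ be the largest power of two allowed by (6.2). By **A.3**, we have $r\le n_w$, we have $T>j$ whenever (4.1) holds, and $(nT+1)2^{-n_w}\to0$. We may assume that $N\le nT$, since otherwise (6.1) holds. Fix the seed and put $K=\lfloor c_2j^{3/2}/2\rfloor$.

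*The cost of an epoch.* In the ideal run, the *window* of an epoch consists of the first $N_w$ calls after its predecessor is disclosed, or fewer if the run ends. Pass the vectors of these calls to Algorithm 4.1. Add $\mathcal F_{i-1}$ to $\mathcal Z$ when the predecessor of the epoch's $i$-th leaf is disclosed.

Call the $i$-th leaf *cheap* if three conditions hold:

- the epoch is regular;
- the first hit on the leaf after that disclosure occurs within the window;
- at most $c_2\sqrt j$ directions are paid after the disclosure, up to and including that hit.

Condition on $\Phi$, the keys, the other epochs and the perturbations $z_l-\tilde u_l$. By Lemma 6.1, a procedure of the kind allowed in Theorem 4.5 reproduces the ideal run up to the choice of that first hit. It computes $z_1,\dots,z_{i-1}$ at the outset, asks for $h_i$ at the disclosure, and treats leaf $i$ as never hit. On a regular epoch a hit implies $\|y-u_i\|\le3\delta$. Each leaf is therefore cheap with probability at most $1/40$.

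With probability at least $9/10$, at most $T/4$ leaves are cheap. At least half of the $T/j$ epochs then have at most $j/2$ cheap leaves. If all leaf keys of such an epoch are disclosed within its window, at least $K$ directions are paid. This takes at least $K/2$ calls and, by Lemma 4.4, makes the window $K$-aligned.

The periods from the disclosure of an epoch's predecessor to that of its last leaf key are disjoint. Combining these facts with Lemmas 3.1, 4.2, 6.1 and 6.2, we find that with probability at least $9/10-o(1)$ the function is admissible and success implies

$$N+1\ge\frac T{2j}\min\big[N_w,K/2\big]\ge cT\sqrt j. \tag{6.3}$$

Under the hypotheses of Lemma 6.2 it also implies

$$N+1\ge\frac T{2j}\,N_w\ge\frac{cTn}j. \tag{6.4}$$

This holds for every seed. Since the algorithm succeeds with probability at least $1/2$ on each admissible function, these inequalities must be true whenever their parameter conditions are met.

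*Choice of parameters.* First take $s=1$, and let $j$ be a power of two within a factor two of $c_4\min[\kappa,n^{2/3}]$, with $c_4$ small. Then (4.1) and (6.2) hold by **A.3**, and (6.3) gives

$$N\ge cT_\epsilon\min[\sqrt\kappa,n^{1/3}].$$

Put $\varrho=\min[\sqrt\kappa,n,n^{5/3}M^{-2/3}]$. The last bound proves (6.1) unless $\varrho\ge C_4n^{1/3}$, where $C_4$ is a constant of our choice.

In that remaining case, let $j$ be a power of two in $[C_3n/\varrho,2C_3n/\varrho]$, and set $\sqrt s=K/(128b)$. For large $C_3$ we have

$$j\ge C_2,\qquad\frac js\le\frac{Cn^2}{j^2}\le\frac{C\varrho^2}{C_3^2}\le c_3\kappa,\qquad\frac{bK}4\ge cC_3^{3/2}\,\frac{n^{5/2}}{\varrho^{3/2}}\ge M .$$

Taking $C_4$ large then ensures $j^{3/2}\le(2C_3/C_4)^{3/2}n\le b/C_2$. So (4.1), (6.2) and the hypotheses of Lemma 6.2 all hold, and (6.4) gives $N\ge cT_\epsilon\varrho$. Since $\varrho\ge n^{1/3}$, this proves (6.1). □

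Broadly speaking, when $\kappa\ge n^2$ and $M\ge n$, every algorithm satisfies

$$N^3M^2=\Omega\big(n^5\,T_\epsilon^3\big).$$

## 7 Discussion and conclusions

All statements in this section assume **A.3**. Suppose first that an algorithm stores a polylogarithmic number of vectors, each to polylogarithmically many bits per entry. Theorem 6.3 shows that it needs $T_\epsilon\min[n,\sqrt\kappa]$ calls, up to logarithmic factors. This covers limited-memory quasi-Newton, nonlinear conjugate gradient and matrix-free regularization methods at such precision, whatever their update rules. For fixed problem constants the bound is $\min[n\epsilon^{-3/2},\epsilon^{-7/4}]$. The factor $n$ found by Cartis, Gould and Toint (2010) thus cannot be improved polynomially in this class when $\kappa\ge n^2$.

More generally, suppose that $N\le an^\alpha T_\epsilon$, where $1/3\le\alpha<1$ and $an^\alpha<c\min[\sqrt\kappa,n]$. Then

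$$M\ge(c/a)^{3/2}\,n^{(5-3\alpha)/2}.$$

In this regime, the rate of Doikov and Grapiglia (2023) requires $\Omega(n^{7/4})$ bits. The rate of Adil et al. (2025) requires $n^2$ bits up to logarithmic factors. For first-order methods, reusing past evaluations can therefore help only to the extent that a large amount of information about them is retained.

The bound agrees with known algorithms in three regimes. Restarted acceleration attains the term $\sqrt\kappa$ with $O(n)$ stored numbers. Newton-CG attains the order $n\epsilon^{-3/2}$ with $O(n)$ stored numbers. Hessian reuse attains the term $n^{1/3}$ with $O(n^2)$ stored numbers (see Wu et al., 2026, for a version without logarithms).

These upper bounds assume exact real arithmetic, whereas Theorem 6.3 counts bits. The distinction may matter for conjugate gradients, whose finite termination is sensitive to rounding. We do not prove a matching upper bound in the bit model, and we give no algorithm for intermediate $M$.

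Finally, (6.1) applies to derivative-free methods, since their oracle is weaker. Finite differences suggest that their cost should be larger by a further factor of $n$. Our argument does not establish this, because Lemma 2.1 relies on each query revealing a whole matrix-vector product.
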